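\documentclass[oneside,a4paper,12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beq}{b_{\mathrm{eq}}}
\allowdisplaybreaks
\begin{document}

\title{Information Requirements of Lagrange-Newton Learning Rules for a Non-Principal Eigenpair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The Lagrange-Newton learning rule for the $p$th eigenpair of an $n\times n$ covariance matrix uses an approximated inverse Hessian built from all preceding eigenvectors. We study how far this information can be reduced. We admit every approximated inverse Hessian which depends on the covariance matrix only through $b$ bits. The linearized rule has to converge to the desired fixed point and may amplify perturbations by at most a factor $K$. Assume $2\le p\le n/2$, fixed relative gaps at the eigenvalue $\lambda_p$, and a bounded ratio $\lambda_1/\lambda_p$. If the nearly equal convergence speed of the original rule is retained, the least $b$ is of order $pn/K$, for $K\le cn/(p\log^2n)$ with a constant $c>0$. If the speeds are unrestricted, it is of order $pn/K^2$, for $K^2\le cn/(p+\log n)$. We also show that the speed alone can be retained when the preceding eigenvectors are replaced by sparse vectors with $O(p^2\log n)$ nonzero entries in total.
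\end{abstract}

\tableofcontents

\section{Introduction}

Coupled learning rules for principal component analysis (PCA) estimate an eigenvector together with its eigenvalue \citep{MK04}. \citet{M22} obtains such rules from a Lagrange criterion. Its stationary points are saddles, and one of them is made attractive by multiplying the gradient with an approximation of the inverse Hessian at that point. For the principal eigenpair, the approximation involves only the variables of the rule itself. For the $p$th eigenpair, it contains all $p-1$ preceding eigenpairs, and M\"oller advises against simplifying these terms. He tests stability in two ways: by the eigenvalues of the Jacobian, and by the scalar product between a perturbation and the resulting movement. At the desired fixed point his rule passes both tests. The eigenvalues are close to $-1$ if $\lambda_{p+1}\ll\lambda_p$, and no small perturbation grows.

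We ask how much knowledge of the preceding eigenvectors these properties require. We measure knowledge in bits, and we interpolate between the two tests by the \emph{overshoot} $K$, the factor by which a perturbation may grow before it decays. The scalar-product test corresponds to $K=1$. We assume $2\le p\le n/2$, fixed relative gaps at $\lambda_p$, and bounded $\lambda_1/\lambda_p$. Under these assumptions we prove lower and upper bounds which agree up to constant factors:
\begin{center}
\begin{tabular}{lll}
convergence speeds & order of the number of bits & range\\ \hline
nearly equal & $pn/K$ & $1\le K\le cn/(p\log^2n)$\\
arbitrary & $pn/K^2$ & $1\le K^2\le cn/(p+\log n)$
\end{tabular}
\end{center}
Without overshoot, a constant number of bits per eigenvector entry is therefore necessary, and a quantized form of M\"oller's rule is optimal. The eigenvalue test is much cheaper to pass: $O(p^2\log^2n)$ bits suffice. Moreover, equal speed has a price. At a given overshoot it multiplies the number of bits by a factor of order $K$. All statements concern the linearization at the desired fixed point.

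The closest earlier work known to us counts controllers. \citet{Ma91} constructs finite sets of gains which contain a stabilizing gain for every invertible matrix. \citet{Fu96} determines how many stabilizing controllers a class of plants requires. \citet{PS21} introduce covering numbers with a performance requirement and find their order for scalar systems. The information needed by Newton-like processes was also studied by \citet{SS78}. We know of no earlier trade-off between the number of approximated inverse Hessians and the overshoot. We borrow the separation of time scales from \citet{FF58}, resolvent bounds for transients from the theory described by \citet{TE05}, and random codebooks from information theory. Related deflation methods are discussed in section \ref{sec_sparse}.

Section \ref{sec_notation} lists the notation, and section \ref{sec_model} defines the model and states the theorems. Rules with equal speed are constructed in section \ref{sec_equal}. Both lower bounds are proved in section \ref{sec_lower}. Rules with arbitrary speeds are constructed in section \ref{sec_any}, and section \ref{sec_concl} concludes.

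\section{Notation}\label{sec_notation}

\textbf{Dimensions:}
\begin{description}
\setlength{\itemsep}{0pt}
\item[] $n$: data dimension
\item[] $p$: index of the desired eigenpair, $2\le p\le n/2$
\item[] $k=p-1$: number of preceding eigenpairs
\end{description}
\textbf{Matrices:}
\begin{description}
\setlength{\itemsep}{0pt}
\item[] $C$: covariance matrix, eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$
\item[] $v$: unit eigenvector for $\lambda_p$
\item[] $V_1,\Lambda_1$: orthonormal eigenvectors and eigenvalues with index $i<p$
\item[] $V_2,\Lambda_2$: the same for $i>p$
\item[] $w,l$: eigenvector estimate and Lagrange multiplier
\item[] $H,P$: Hessian and approximated inverse Hessian, $(n+1)\times(n+1)$
\end{description}
\textbf{Operators:}
\begin{description}
\setlength{\itemsep}{0pt}
\item[] $|x|$, $\|A\|$, $\|A\|_F$: Euclidean, operator, and Frobenius norm
\item[] $A^*$: conjugate transpose
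\item[] $O(x)$: a number, vector, or matrix of norm at most a constant times $x$
\end{description}
Other symbols are local to their section. The letter $c$ denotes small positive constants. All constants depend only on the parameters $\kappa,\theta,\rho$ introduced next.

\section{Lagrange-Newton Rules with Limited Information}\label{sec_model}

We fix $\kappa\ge2$, $0<\theta\le1-1/\kappa$, and $\theta<\rho<1$. An \textbf{instance} is a pair $(C,v)$ with $\lambda_p>0$ and
\[
1+1/\kappa\le\lambda_i/\lambda_p\le1+\kappa\quad(i<p),\qquad
\lambda_i/\lambda_p\le\theta\quad(i>p).
\]
The \textbf{Lagrange criterion} is $J=\frac12w^TCw-\frac12l(w^Tw-1)$. Its Hessian at the desired fixed point $(v,\lambda_p)$ is
\[
H=\begin{pmatrix}C-\lambda_pI&-v\\-v^T&0\end{pmatrix}.
\]
A \textbf{rule} is a differential equation
\begin{equation}\label{eq_rule}
\begin{pmatrix}\dot w\\ \dot l\end{pmatrix}
=-P(w,l)\begin{pmatrix}Cw-lw\\-\frac12(w^Tw-1)\end{pmatrix},
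\end{equation}
where $P$ is any smooth real matrix function on an open subset of $\mathbb R^{n+1}$. It need not be symmetric, but it does not depend on $C$. The Jacobian at the desired fixed point is $-PH$ with $P=P(v,\lambda_p)$. We measure perturbations of $l$ in units of $\lambda_p$. All rules constructed below are then invariant under scaling of $C$, so we take $\lambda_p=1$ in all derivations.

A rule \textbf{serves} an instance with overshoot $K$ if it is defined at $(v,\lambda_p)$, all eigenvalues of $-PH$ have negative real part, and
\begin{equation}\label{eq_any}
\|e^{-tPH}\|\le K\qquad\text{for all }t\ge0.
\end{equation}
For $K=1$, inequality \eqref{eq_any} says that the scalar product between a perturbation and the linearized movement is never positive.

The rule serves the instance \textbf{at equal speed} with overshoot $K$ if the matrix $T=I-PH$ of a unit Euler step satisfies
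\begin{equation}\label{eq_equal}
\|T^j\|\le K\rho^j\qquad\text{for all integers }j\ge0.
\end{equation}
Then all eigenvalues of the Jacobian lie within $\rho$ of $-1$, and $\|e^{-tPH}\|\le Ke^{-(1-\rho)t}$. Any other learning rate can be absorbed into $P$.

A \textbf{codebook} is a finite set of rules. Knowledge about $C$ enters $P$ only through the choice of a rule from the codebook. Let $b(K)$ be the binary logarithm of the least size of a codebook in which every instance is served by some rule with overshoot $K$. Define $\beq(K)$ in the same way for equal speed. Clearly $b(K)\le\beq(K)$, and both are nonincreasing in $K\ge1$.

\begin{theorem}[equal speed]\label{thm_equal}
We have $\beq(1)=O(pn)$, and $\beq(K)=O(pn/K+p^2\log^2n)$ for all $K\ge1$. If $1\le K\le cn/(p+\log n)$, then $\beq(K)\ge c\,pn/K$.
\end{theorem}

\begin{theorem}[arbitrary speeds]\label{thm_any}
We have $b(K)=O(pn/K^2+p^2+p\log n)$ for all $K\ge1$. If $1\le K^2\le cn/(p+\log n)$, then $b(K)\ge c\,pn/K^2$.
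\end{theorem}

\section{Rules with Equal Speed}\label{sec_equal}

\subsection{Inverse Hessian}\label{sec_quantized}

For constant $n\times k$ matrices $E$ and $F$ we use
\begin{equation}\label{eq_P}
P(w,l)=\begin{pmatrix}l^{-1}(EF^T+ww^T-I)&-w\\-w^T&0\end{pmatrix}.
\end{equation}
Then \eqref{eq_rule} is the known rule for the principal eigenpair with the additional term $-l^{-1}EF^T(Cw-lw)$ in $\dot w$. Multiplying out at the fixed point gives
\begin{equation}\label{eq_T}
T=\begin{pmatrix}C-vv^T-EF^T(C-I)&EF^Tv\\0&0\end{pmatrix}.
\end{equation}

Let $D=\Lambda_1(\Lambda_1-I)^{-1}$, so $\|D\|\le1+\kappa$. At the fixed point, M\"oller's matrix is \eqref{eq_P} with $E=V_1$ and $F=V_1D$. The only nonzero block of $T$ is then $V_2\Lambda_2V_2^T$, and $\|T\|\le\theta$. We still have $\|T\|\le\rho$ if $E$ and $F$ are changed by a small constant in operator norm. By Lemma \ref{lem_tools}(a), they can therefore be taken from a fixed set of size $e^{O(pn)}$. This proves $\beq(1)=O(pn)$.

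We now allow $E$ and $F$ to be far from these values. For an integer $\ell$, define
\[
\mathcal L_1=\operatorname{span}(V_1,v),\qquad
\mathcal L_2=\operatorname{span}(V_1,v,E,CE,\dots,C^\ell E).
\]
Their dimensions are $p$ and at most $p(\ell+2)$. We only require, column by column,
\begin{equation}\label{eq_constraints}
E-V_1\perp\mathcal L_1,\qquad F-V_1D\perp\mathcal L_2 .
\end{equation}

\subsection{Stability Analysis}

Assume \eqref{eq_constraints} and $\|E\|,\|F\|\le a$, where $1\le a=O(n)$. We show that for a suitable $\ell=O(\log n)$,
\begin{equation}\label{eq_res}
(\zeta I-T)^{-1}=O(a^2)\qquad\text{for all complex }\zeta\text{ with }|\zeta|\ge\rho .
\end{equation}
Cauchy's formula on the circle $|\zeta|=\rho$ then gives \eqref{eq_equal} with $K=O(a^2)$.

Write $E=V_1+V_2E_2$, $F=V_1D+V_2F_2$, and $W=F_2^T(I-\Lambda_2)$. The rows and columns of $T$ which belong to $v$ and to $l$ vanish. In the basis $(V_1,V_2)$, the remaining block is
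\[
\begin{pmatrix}0&W\\-E_2\Lambda_1&\Lambda_2+E_2W\end{pmatrix}.
\]
By \eqref{eq_constraints} we have $F_2^T\Lambda_2^jE_2=0$ for $0\le j\le\ell$, hence $W\Lambda_2^jE_2=0$ for $0\le j<\ell$. The Neumann series shows that $\Phi=W(\zeta I-\Lambda_2)^{-1}E_2$ satisfies
\[
\|\Phi\|\le a^2(\theta/\rho)^\ell/(\rho-\theta).
\]
We choose $\ell=O(\log n)$ such that $\|\Phi\|\,(1+(1+\kappa)/\rho)\le\frac12$.

Suppose that $\zeta I-T$ maps $(x,y)$ to a vector $(x',y')$ of norm at most one. The first row gives $Wy=\zeta x-x'$. Inserting this into the second row, and the result into the first, we obtain
\begin{align*}
y&=(\zeta I-\Lambda_2)^{-1}\bigl(y'+E_2[(\zeta I-\Lambda_1)x-x']\bigr),\\
\zeta x&=x'+W(\zeta I-\Lambda_2)^{-1}y'+\Phi[(\zeta I-\Lambda_1)x-x'].
\end{align*}
Since $|\Phi(\zeta I-\Lambda_1)x|\le|\zeta x|/2$, the second equation gives $\zeta x=O(a)$. The first then gives $y=O(a^2)$. This proves invertibility and \eqref{eq_res}.

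\subsection{Codebook}

Let $n^{-1/2}\le\eps\le1$ and $\delta=cn^{-2}$. Draw $n\times k$ matrices $\tilde E,\tilde F$ with independent $N(0,1/(\eps^2n))$ entries. This distribution does not depend on the instance.

Fix an instance, and let $\Pi_i$ be the orthogonal projector onto $\mathcal L_i$. Define first $E$, then $\mathcal L_2$, and then $F$ by
\[
E=V_1+(I-\Pi_1)\tilde E,\qquad F=V_1D+(I-\Pi_2)\tilde F .
\]
These matrices satisfy \eqref{eq_constraints}. Call the draw successful if $E$ and $F$ are $O(1/\eps)$ and lie within $\delta$ of $\tilde E$ and $\tilde F$.

Given $\tilde E$, the matrix $\Pi_2\tilde F$ is a Gaussian vector in $N=O(p^2\log n)$ dimensions, where $N\le n^2$. Its density is at least $(2\pi)^{-N/2}e^{-O(\eps^2np)}$ on a cube of side $\delta/n$ centered at $V_1D$. On this cube we have $\|\tilde F-F\|\le\delta$. The matrix $(I-\Pi_2)\tilde F$ is independent of $\Pi_2\tilde F$. By Lemma \ref{lem_tools}(b), its norm is at most $4/\eps$ with probability at least $\frac12$. The same reasoning applies to $\tilde E$. Hence the probability of success is at least
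\[
\exp\bigl(-O(\eps^2np+p^2\log^2n)\bigr).
\]

The instances with $\lambda_p=1$ have a $\delta$-net of size $e^{O(n^2\log n)}$. By Lemma \ref{lem_code}, there is a list of $\exp O(\eps^2np+p^2\log^2n)$ draws which contains a successful one for each net point. Passing from $(E,F)$ to $(\tilde E,\tilde F)$, and from a net point to an instance within distance $\delta$, changes \eqref{eq_T} by $O(\delta n)$. The bound in \eqref{eq_res} is $O(\eps^{-2})=O(n)$, so it at most doubles.

We conclude that $O(\eps^2np+p^2\log^2n)$ bits suffice for overshoot $O(\eps^{-2})$ at equal speed. We choose $\eps^2$ of order $1/K$. For bounded $K$ we use section \ref{sec_quantized} instead, and for $K$ beyond order $n$ we use $\eps=n^{-1/2}$. This proves the upper bounds of Theorem \ref{thm_equal}.

\subsection{Sparse Rules and Relation to Deflation}\label{sec_sparse}

For each column, \eqref{eq_constraints} is a system of at most $p$ or $p(\ell+2)$ linear equations. The corresponding column of $V_1$ or $V_1D$ is a solution with $1$-norm $O(\sqrt n)$. By linear programming, some solution of least $1$-norm has no more nonzero entries than there are equations. Choosing such solutions, first for $E$ and then for $F$, we get $a=O(\sqrt{pn})$ and the following result.

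\begin{theorem}[sparse rules]
For every instance there are matrices $E$ and $F$, with at most $p$ and $O(p\log n)$ nonzero entries per column respectively, such that \eqref{eq_P} serves the instance at equal speed with overshoot $O(pn)$.
\end{theorem}

Applying $EF^T$ to a vector then takes $O(p^2\log n)$ operations instead of order $pn$. In Wielandt's deflation \citep[see][]{Sa11}, one factor of the correction is an eigenvector and the other is almost arbitrary. Here neither factor has to be close to an eigenvector. Their errors cancel because the first moments $F_2^T\Lambda_2^jE_2$ vanish, as in moment matching for model reduction. Deflation without eigenvectors is also used in lattice QCD \citep{Lu10}, where it relies on a special local structure of the eigenvectors.

\section{Lower Bounds}\label{sec_lower}

We show that one rule serves only a tiny fraction of a family of random instances. We treat both theorems together and put
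\[
\eps=\nu/K\quad\text{for arbitrary speeds},\qquad
\eps=\nu/\sqrt K\quad\text{for equal speed}.
\]
Here $\nu$ is a small constant, and the constants in $O(\cdot)$ do not depend on it. After $\nu$ is fixed, the ranges of $K$ in the theorems allow us to assume that $(p+\log n)/(\eps^2n)$ is below any given constant.

\subsection{A Family of Hessians}

We fix $v$ and consider $C=vv^T+2V_1V_1^T$, where $V_1$ has $k$ orthonormal columns in $v^\perp$. These are instances with $\lambda_p=1$ and $H^2=I$. A rule enters only through the matrix $P=P(v,1)$. We may assume that $P$ is invertible, since otherwise it serves no instance with this fixed point.

For the induction in section \ref{sec_count}, we freeze $k-r$ columns of $V_1$, where $1\le r\le k$. Let $\mathcal V$ be their orthogonal complement in $v^\perp$, regarded as a subspace of $\mathbb R^{n+1}$. It has dimension $m\ge n/2$ and codimension at most $p+1\le\eps^2m$. The other columns form a uniformly random orthonormal $r$-frame $U$ in $\mathcal V$. Then
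\[
-H=H_0-2UU^T,
\]
where $H_0$ is symmetric, orthogonal, independent of $U$, and the identity on $\mathcal V$. Let $\Pi$ be the orthogonal projector onto $\mathcal V$, and put $\tau(S)=\tr(\Pi S)/m$.

Let $\mathcal A$ be the set of frames $U$ for which \eqref{eq_any}, respectively \eqref{eq_equal}, holds. Assume that it contains some $U_0$. Define
\begin{equation}\label{eq_R}
M(s)=H_0-sP^{-1},\qquad
R_U(s)=(M(s)-2UU^T)^{-1}=-\bigl(I-s(sI+PH)^{-1}\bigr)H .
\end{equation}
For $U\in\mathcal A$ we have
\begin{equation}\label{eq_Rbound}
\|R_U(s)\|\le K_1,\qquad\text{where }1\le K_1=O(K),
\end{equation}
on the following sets.
\begin{itemize}
\item For arbitrary speeds, it holds for real $s\ge0$, because $s(sI+PH)^{-1}=\int_0^\infty se^{-st}e^{-tPH}dt$ for $s>0$.
\item For equal speed, it holds for complex $s$ with $|s+1|\ge\rho_1=(1+\rho)/2$, because $(sI+PH)^{-1}=\sum_jT^j(s+1)^{-j-1}$. There $R_U$ is analytic, and $R_U(\infty)=0$.
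\end{itemize}

\subsection{Typical Frames}

Fix a point $s$ at which \eqref{eq_Rbound} holds, and write $M=M(s)$. With $\eta=1/(4K_1)$ and $\phi(x)=1/\max(x,\eta^2)$ we define a regularized inverse, its defect, and its mean size:
\[
Q=M^*\phi(MM^*),\qquad N=I-MQ,\qquad q=\|Q\|_F/\sqrt m .
\]
Then $\|Q\|\le4K_1$ and $0\preceq N\preceq I$. On the orthogonal complement of $U_0$ we have $|My|\ge|y|/K_1$. So $M$ has at most $r$ singular values below $\eta$, and $N$ has rank at most $r$. If $N\ne0$, let $y_0$ be a unit vector with $|My_0|<\eta$; otherwise let $y_0=0$.

The \textbf{test matrices} at $s$ are $Q$, $Q^*Q$, $QQ^*$, $N^2$, and $y_0y_0^*$. They do not depend on $U$. We call $U$ \textbf{typical} at $s$ if every test matrix $S$ satisfies
\[
\|U^TSU-\tau(S)I\|\le\eps\|S\|_F/\sqrt m+\eps^2\|S\| .
\]
Put $G=I-2U^TQU$. Both $r$ and the codimension of $\mathcal V$ are at most $\eps^2m$. In particular, $\tau(Q^*Q)$ and $\tau(QQ^*)$ equal $q^2+O(\eps^2K^2)$. For a typical frame we therefore have
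\begin{align}
G&=(1-2\tau(Q))I+O(\eps q+\eps^2K),\label{eq_t1}\\
U^TQ^*QU,\ \ U^TQQ^*U&=q^2I+O(\eps Kq+\eps^2K^2),\label{eq_t2}\\
NU,\ \ U^Ty_0&=O(\eps).\label{eq_t3}
\end{align}
In each of the two cases we now find $O(K)$ points, independent of $U$, such that no $U\in\mathcal A$ is typical at all of them.

\subsection{First Case: Arbitrary Speeds}

The matrix $Q$ is continuous in $s\ge0$. It equals $H_0$ at $s=0$ and tends to zero as $s\to\infty$. We can therefore choose $s$ with $\tau(Q)=\frac12$. By the Cauchy-Schwarz inequality, $q\ge\frac12$.

Suppose that $U\in\mathcal A$ is typical at this point. Let $\xi$ be a unit vector and $y=QU\xi$. Since $\eps K=\nu$, equation \eqref{eq_t2} gives $|y|\ge q/2$. Equations \eqref{eq_t1} and \eqref{eq_t3} give
\[
(M-2UU^T)y=UG\xi-NU\xi=O(\eps q).
\]
With \eqref{eq_Rbound} we obtain $q/2\le O(K\eps q)=O(\nu q)$. This is false for small $\nu$.

\subsection{Second Case: Equal Speed}

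Here $\eps$ is much larger, and we use a whole circle of points.

\textbf{Choice of the circle.} Let $g(s)=1-2\tau(R_{U_0}(s))$. Let $H$ and $T$ belong to $U_0$. The eigenvalues $t_i$ of $T$ satisfy $|t_i|\le\rho$, so \eqref{eq_R} gives
\[
-\tr(R_{U_0}(s)H)=\sum_i\frac{1-t_i}{s+1-t_i}=O(n)\qquad\text{for }|s+1|\ge\rho_1 .
\]
The matrix $H+\Pi$ has rank at most $p+1$ and norm at most $2$. Since $pK\le n$, it follows that $g=O(1)$ in this region. Moreover, $g(\infty)=1$ and $g(0)=-1+4r/m<0$. Hence $g(s_0)=0$ for some real $s_0>0$.

There is a circle $|s+1|=\varrho$ with $(1+\rho_1)/2\le\varrho\le1$ on which $|g|\ge c$. Indeed, if no uniform $c$ existed, Montel's theorem would give a limit function with value $1$ at infinity and a zero on each of these circles, which is impossible.

For $U\in\mathcal A$, the function
\[
\Psi(s)=I-g(s)\bigl(I+2U^TR_U(s)U\bigr)
\]
is analytic and $O(K)$ for $|s+1|>\rho_1$, including infinity. By Cauchy's estimate, its derivative on the circle is $O(K)$. We choose $O(K)$ equally spaced points on the circle such that $\|\Psi\|\le\frac12$ at these points implies $\|\Psi\|\le\frac34$ on the circle. Since $\Psi(s_0)=I$, the maximum principle shows that $\|\Psi\|>\frac12$ at one of the points. It remains to prove that $\|\Psi(s)\|\le\frac12$ whenever $U\in\mathcal A$ is typical at a point $s$ of the circle.

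The difference $R_{U_0}-Q=R_{U_0}(N+2U_0U_0^TQ)$ has rank at most $2r$ and norm at most $5K_1$. Thus $1-2\tau(Q)=g(s)+O(\nu^2)$, and \eqref{eq_t1} becomes
\begin{equation}\label{eq_G}
G=g(s)I+O(\eps q+\nu^2).
\end{equation}

\textbf{We have $q=O(\sqrt K)$.} We may assume $q\ge\sqrt K$. Both matrices in \eqref{eq_t2} then equal $q^2(I+O(\nu))$. For a unit vector $\xi$ put
\[
x=\tfrac12Q^*U(U^TQQ^*U)^{-1}G\xi,\qquad y=Q(x+U\xi).
\]
By \eqref{eq_G}, $x=O(1/q+\eps)=O(K^{-1/2})$. Moreover, $2U^Ty=G\xi+(I-G)\xi=\xi$. Therefore
\[
(M-2UU^T)y=(I-N)x-NU\xi=O(K^{-1/2}).
\]
By \eqref{eq_Rbound}, $y=O(\sqrt K)$. This gives $q/2\le|QU\xi|\le|y|+|Qx|=O(\sqrt K)$.

It follows that $G=g(s)I+O(\nu)$ and $G^{-1}=O(1)$. By \eqref{eq_t2}, also $QU=O(\sqrt K)$.

\textbf{We have $N=0$.} Otherwise put $\xi=2G^{-1}U^Ty_0=O(\eps)$ and $y=y_0+QU\xi$. Then $|y|\ge1-O(\nu)$, and again $2U^Ty=\xi$. The vector
\[
(M-2UU^T)y=My_0-NU\xi
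\]
has norm at most $\eta+O(\eps^2)$. By \eqref{eq_Rbound}, $|y|\le\frac14+O(\nu^2)$, a contradiction.

Thus $Q=M^{-1}$. The Woodbury formula gives $I+2U^TR_UU=G^{-1}$, and we conclude that $\Psi(s)=I-g(s)G^{-1}=O(\nu)$, as required.

\subsection{Counting the Rules}\label{sec_count}

Let $\pi_r$ be the supremum of $\Pr[U\in\mathcal A]$ over all choices of the frozen columns, and let $\pi_0=1$. Every $U\in\mathcal A$ fails the test for one of $O(K)$ fixed matrices $S$. We apply Lemma \ref{lem_tools}(a) to the real and imaginary parts of $U^TSU-\tau(S)I$. It follows that $\mathcal A$ is covered by $O(K)\,81^r$ events of the form in Lemma \ref{lem_frame}.

Each event depends only on $U\Xi$, where $\Xi$ is a fixed matrix with $r'=\min(r,2)$ orthonormal columns. The instance depends on $U$ only through $UU^T$. Conditioning on $U\Xi$ therefore amounts to freezing $r'$ further columns. Since $K\le n$ and $p+\log n$ is small compared with $\eps^2n$, we obtain
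\[
\pi_r\le O(K)\,81^r\,e^{-c\eps^2n}\,\pi_{r-r'}\le e^{-c\eps^2n/2}\,\pi_{r-r'} .
\]
Hence $\pi_k\le e^{-c\eps^2nk/4}$. A codebook needs at least $1/\pi_k$ rules. Inserting the two values of $\eps$ proves the lower bounds of Theorems \ref{thm_equal} and \ref{thm_any}.

The repeated eigenvalues of our instances are not essential. The proof uses only the invertibility of $P$ and the inequality \eqref{eq_any} or \eqref{eq_equal}, which is preserved under limits of $C$ with the same $(v,\lambda_p)$. The bounds thus also hold for codebooks which only serve instances with distinct eigenvalues.

\section{Rules with Arbitrary Speeds}\label{sec_any}

\subsection{Inverse Hessian}

Let $d=n-1$. Householder reflections provide two smooth functions $Q(w)$, each defined off a half-axis, whose $d$ columns form an orthonormal basis of $w^\perp$. One bit selects a function which is defined at $v$. For a constant $d\times d$ matrix $P_0$ we use
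\[
P(w,l)=\begin{pmatrix}-l^{-1}Q(w)P_0Q(w)^T&-w\\-w^T&0\end{pmatrix}.
\]
Then $PH$ is orthogonally similar to $\diag(P_0A,1,1)$, where $A=Q(v)^T(I-C)Q(v)$. The matrix $A$ lies in the compact set $\mathcal S$ of symmetric matrices with exactly $k$ negative eigenvalues and all singular values in $[1/\kappa,\kappa]$.

We obtain $P_0$ from Lemma \ref{lem_scales}, which gives each of $d$ directions its own time scale. The lemma needs two ordered bases of $\mathbb R^d$, which we write as a list of pairs $(y,z)$. For an initial segment of the list, with column matrices $Y$ and $Z$, put
\[
R(A)=Z(Y^TAZ)^{-1}Y^T .
\]
We will find a list for which $R(A)=O(1/\eps)$ on every initial segment. For a random basis, $Y^TAZ$ becomes almost singular whenever a negative eigenvalue enters. We step over these points by $k$ special pairs, which need only an overlap $\eps$ with the eigenvectors.

We assume
\begin{equation}\label{eq_range}
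\eps\le\nu,\qquad\sqrt{(k+\log d)/d}\le\nu\eps .
\end{equation}
Again $\nu$ is a small constant on which the constants in $O(\cdot)$ do not depend.

\subsection{Random Bases}

Fix $A\in\mathcal S$. Let $U$ contain orthonormal eigenvectors for the negative eigenvalues $-a_1,\dots,-a_k$. Write
\[
A=B-UDU^T,\qquad D=\diag(1+a_i).
\]
Then $BU=U$ and $\kappa^{-1}I\preceq B\preceq\kappa I$. The numbers $\gamma_i=a_i/(1+a_i)$ lie in $[\gamma,1-\gamma]$, where $\gamma=1/(1+\kappa)$.

Let $\Omega$ be uniform in $SO(d)$, with columns $\omega_j$, and let $\Omega_j$ consist of the first $j$ columns. For $0\le j\le j_*=\lceil(1-\gamma/(4\kappa))d\rceil$ define
\[
R_j=\Omega_j(\Omega_j^TB\Omega_j)^{-1}\Omega_j^T,\qquad B_j=B-BR_jB,\qquad\beta_j=\tr(B_j)/d .
\]
The form $x^TB_jx$ is the minimum of $(x-y)^TB(x-y)$ over $y$ in the span of $\Omega_j$. So $B_j$ lies between $\kappa^{-1}$ and $\kappa$ times the projector $I-\Omega_j\Omega_j^T$, and $c\le\beta_j\le\kappa$.

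The orthogonal maps of the span of $U$ commute with $B$ and preserve the distribution of the span of $\Omega_j$. Hence the expectation of $U^TB_jU$ is a multiple $\alpha_jI$ of the identity. We have
\[
\alpha_0=1,\qquad\alpha_{j_*}\le\gamma/4,\qquad0\le\alpha_j-\alpha_{j+1}\le\kappa^3/(d-j)=O(1/d).
\]
The last bound follows from $B_j-B_{j+1}=B_j\omega\omega^TB_j/(\omega^TB_j\omega)$, where $\omega=\omega_{j+1}$ is a uniform unit vector orthogonal to $\Omega_j$.

Let $E$ and $F$ be $d\times k$ Gaussian matrices with mean $\eps U$ and entry variance $1/d$. All entries are independent of each other and of $\Omega$. With probability at least $\frac12$, the following holds for all $j\le j_*$:
\begin{equation}\label{eq_gram}
\begin{aligned}
U^TB_jU&=\alpha_jI+O(\nu\eps),\\
U^TB_jE,\ \ U^TB_jF&=\eps\alpha_jI+O(\nu\eps),\\
(E,F)^TB_j(E,F)&=\beta_jI+O(\nu\eps).
\end{aligned}
\end{equation}
To see this, let $W=(E-\eps U,F-\eps U)$, and let $\xi,\xi'$ be unit vectors. The function $\xi^TU^TB_jU\xi$ of $\Omega$ is $O(1)$-Lipschitz, so Lemma \ref{lem_tools}(c) applies to it. Given $\Omega$, the variable $\xi^TU^TB_jW\xi'$ is centered Gaussian with variance $O(1/d)$, and Lemma \ref{lem_tools}(b) applies to $\xi'^TW^TB_jW\xi'$. A union bound over $j$ and over $\frac14$-nets shows that
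\[
U^TB_jU-\alpha_jI,\qquad U^TB_jW,\qquad W^TB_jW-\beta_jI
\]
are all $O(\sqrt{(k+\log d)/d})$ with probability at least $\frac12$. With \eqref{eq_range} this gives \eqref{eq_gram}. In particular, $E,F=O(1)$, and the columns of $\Omega_{j_*},E,F$ are linearly independent.

Put $h=\gamma^2/(12\kappa)$, and let $j_i$ be the least $j$ with $\alpha_j\le\gamma_i+2h\eps$. Then $1\le j_i\le j_*$ and $\alpha_{j_i}\ge\gamma_i+h\eps$. With $e_i,f_i$ denoting the columns of $E,F$, the list has three parts:
\begin{enumerate}
\setlength{\itemsep}{0pt}
\item the pairs $(\omega_j,\omega_j)$ for $j=1,\dots,j_*$, with the \textbf{special pair} $(f_i+\eps e_i,\,e_i)$ inserted after pair number $j_i$ (ties in the order of $i$);
\item the pairs $(-e_i,\,f_i)$ for $i=1,\dots,k$;
\item the pairs $(u,u)$, where $u$ runs through an orthonormal basis of the orthogonal complement of $\Omega_{j_*},E,F$.
\end{enumerate}

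\subsection{Stability Analysis}

Assume \eqref{eq_gram} and consider an initial segment. With $G=D^{-1}-U^TR(B)U$, the Woodbury formula and the determinant lemma give
\begin{equation}\label{eq_wood}
\begin{aligned}
R(A)&=R(B)+R(B)UG^{-1}U^TR(B),\\
\det(Y^TAZ)&=\det(Y^TBZ)\,\det D\,\det G,
\end{aligned}
\end{equation}
provided that the inverses exist. Nothing in \eqref{eq_wood} changes if we permute the pairs, or if we replace the two columns $f_i+\eps e_i,-e_i$ of $Y$ by $e_i,f_i$.

\textbf{Segments ending in the first or second part.} Let $\mathcal I$ and $\mathcal J$ be the sets of indices $i$ which have appeared once and twice. We can take $Y=(\Omega_j,Y')$ and $Z=(\Omega_j,Z')$ with
\[
Y'=(F_{\mathcal I}+\eps E_{\mathcal I},\,E_{\mathcal J},\,F_{\mathcal J}),\qquad
Z'=(E_{\mathcal I},\,E_{\mathcal J},\,F_{\mathcal J}).
\]
By \eqref{eq_gram}, the Schur complement $S=Y'^TB_jZ'$ satisfies
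\[
S=\beta_j\diag(\eps I,I,I)+O(\nu\eps),\qquad
S^{-1}=\beta_j^{-1}\diag(\eps^{-1}I,I,I)+O(\nu/\eps).
\]
In particular, $\det(Y^TBZ)>0$. Block inversion gives
\[
R(B)=R_j+B^{-1}B_jZ'\,S^{-1}\,Y'^TB_jB^{-1}.
\]
We have $B^{-1}U=U$, and both $U^TB_jZ'$ and $U^TB_jY'$ are $O(\eps)$. Therefore $R(B)=O(1/\eps)$, whereas $R(B)U$ and $U^TR(B)$ are $O(1)$. Using $U^TR_jU=I-U^TB_jU$ and \eqref{eq_gram}, we find $G=\diag(g_i)+O(\nu\eps)$ with
\[
g_i=\begin{cases}\alpha_j-\gamma_i-\eps\alpha_j^2/\beta_j&\text{for }i\in\mathcal I,\\
\alpha_j-\gamma_i&\text{otherwise.}\end{cases}
\]
There are three possibilities for an index $i$.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item If $i$ has not yet appeared, then $j\le j_i$ and $g_i\ge h\eps$.
\item If $i$ has appeared and $\alpha_j\le\gamma/2$, then $g_i\le-\gamma/2\le-h\eps$. This includes all $i\in\mathcal J$, since then $j=j_*$.
\item If $i\in\mathcal I$ and $\alpha_j>\gamma/2$, then $g_i\le2h\eps-\eps\gamma^2/(4\kappa)=-h\eps$.
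\end{itemize}
For small $\nu$ we thus have $G^{-1}=O(1/\eps)$, and \eqref{eq_wood} gives $R(A)=O(1/\eps)$. The sign of $\det(Y^TAZ)$ is $(-1)^{|\mathcal I|+|\mathcal J|}$.

\textbf{Segments ending in the third part.} We can take $Y=Z$. Then $R_{j_*}\preceq R(B)\preceq B^{-1}$, and hence $G\preceq D^{-1}-U^TR_{j_*}U\preceq-\frac\gamma2I$. So $R(A)=O(1)$, and the sign of the determinant is $(-1)^k$.

In summary, $R(A)=O(1/\eps)$ on every initial segment, and the determinant changes sign exactly at the special pairs. Both statements remain true for every $A'$ with $\|A'-A\|\le c\eps$. Indeed, let $X=I+R(A)(A'-A)$, which is within $\frac12$ of $I$. Then $R(A')=X^{-1}R(A)$ and $\det(Y^TA'Z)=\det(Y^TAZ)\det X$.

\subsection{Codebook}

We now draw $(\Omega,E,F)$ with $E$ and $F$ of mean zero, so that the distribution does not depend on $A$. The density of the previous distribution with respect to this one has second moment $e^{2k\eps^2d}$. By the Cauchy-Schwarz inequality, \eqref{eq_gram} still has probability at least $\frac14e^{-2k\eps^2d}$.

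The set $\mathcal S$ has a $c\eps$-net of size $e^{O(d^2\log d)}$. By Lemma \ref{lem_code}, there are $e^{2k\eps^2d+O(\log d)}$ draws among which each net point has one that satisfies \eqref{eq_gram}. A list and its signs are determined by a draw and the positions $j_1,\dots,j_k$, for which there are at most $d^k$ choices. To each list we assign the closed $c\eps$-neighborhoods in $\mathcal S$ of the net points which use it. Their union is compact. Lemma \ref{lem_scales} therefore provides one matrix $P_0$ per list, with overshoot $O(1/\eps)$.

Under \eqref{eq_range}, $O(k\eps^2d+k\log d)$ bits thus suffice for overshoot $O(1/\eps)$. Given $K$, let $\eps$ be a large constant times $\max\{1/K,\sqrt{(k+\log d)/d}\}$. If $\eps\le\nu$, the construction applies. If $\eps>\nu$, section \ref{sec_quantized} needs $O(kd)=O(k\eps^2d)$ bits, since $\nu$ is now fixed. This proves the upper bound of Theorem \ref{thm_any}.

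\section{Conclusions and Future Work}\label{sec_concl}

Within the Lagrange-Newton form \eqref{eq_rule}, and for the spectra considered here, the full preceding eigenvectors are needed to prevent overshoot. Much less information suffices to place the eigenvalues of the Jacobian near $-1$. In the ranges given in the introduction, accepting an overshoot $K$ saves a factor of order $K$ in the number of bits if equal speed is kept, and of order $K^2$ if it is given up.

Our constructions establish the limits of what is possible; they are not yet online algorithms. The choice from the codebook is made with knowledge of $C$, and the rules of section \ref{sec_any} have extremely separated time scales. We have not analyzed the other fixed points of these rules. The lower bounds do not cover rules with additional state variables, or matrices $P$ which depend on time or on $C$ itself.

The exact order remains open for larger $K$. In particular, we do not know whether equal speed requires order $p^2$ bits when the overshoot is unrestricted. It would also be useful to learn the sparse matrices of section \ref{sec_sparse} from the data stream.

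\begin{thebibliography}{99}
\bibitem[Fisher and Fuller(1958)]{FF58} M.~E. Fisher and A.~T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. \emph{Proc. Cambridge Philos. Soc.}, 54:417--425, 1958.
\bibitem[Fu(1996)]{Fu96} M.~Fu. Minimum switching control for adaptive tracking. In \emph{Proc. 35th IEEE Conference on Decision and Control}, pages 3749--3754, 1996.
\bibitem[L\"uscher(2010)]{Lu10} M.~L\"uscher. Computational strategies in lattice QCD. arXiv:1002.4232, 2010.
\bibitem[M{\aa}rtensson(1991)]{Ma91} B.~M{\aa}rtensson. The unmixing problem. \emph{IMA J. Math. Control Inform.}, 8:367--377, 1991.
\bibitem[Meckes(2019)]{Me19} E.~S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem[M\"oller(2022)]{M22} R.~M\"oller. Derivation of learning rules for coupled principal component analysis in a Lagrange-Newton framework. arXiv:2204.13460, 2022.
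\bibitem[M\"oller and K\"onies(2004)]{MK04} R.~M\"oller and A.~K\"onies. Coupled principal component analysis. \emph{IEEE Trans. Neural Networks}, 15:214--222, 2004.
\bibitem[Preiss and Sukhatme(2021)]{PS21} J.~A. Preiss and G.~S. Sukhatme. Suboptimal coverings for continuous spaces of control tasks. arXiv:2104.11865, 2021.
\bibitem[Saad(2011)]{Sa11} Y.~Saad. \emph{Numerical Methods for Large Eigenvalue Problems}. SIAM, revised edition, 2011.
\bibitem[Saari and Simon(1978)]{SS78} D.~G. Saari and C.~P. Simon. Effective price mechanisms. \emph{Econometrica}, 46:1097--1125, 1978.
\bibitem[Trefethen and Embree(2005)]{TE05} L.~N. Trefethen and M.~Embree. \emph{Spectra and Pseudospectra}. Princeton University Press, 2005.
\bibitem[Vershynin(2018)]{Ve18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix
\section{Lemmata}

\subsection{Nets and Concentration}

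The first lemma collects published results; see \citet[chapters 4--7]{Ve18} and \citet[chapter 5]{Me19}.

\begin{lemma}\label{lem_tools}
The following statements hold with an absolute constant $c>0$.
\begin{enumerate}
\item[(a)] A subset of a ball of radius $a$ in an $N$-dimensional real normed space contains a $\delta$-net with at most $(1+2a/\delta)^N$ points. For a real matrix $S$ we have $\|S\|\le2\max|\xi^TS\xi'|$, where $\xi,\xi'$ run through $\frac14$-nets of the unit spheres. For symmetric $S$ it suffices to take $\xi=\xi'$.
\item[(b)] A standard Gaussian vector $g$ satisfies the Hanson-Wright inequality
\[
\Pr\bigl[|g^TSg-\tr S|>t\|S\|_F+t^2\|S\|\bigr]\le2e^{-ct^2}.
\]
An $n\times k$ standard Gaussian matrix has expected norm at most $\sqrt n+\sqrt k$.
\item[(c)] Let $d\ge3$. Let $f$ be $1$-Lipschitz on the unit sphere of $\mathbb R^d$, or on $SO(d)$ with the Frobenius distance. Under the uniform distribution, $\Pr[|f-\mathbb Ef|\ge t]\le2e^{-cdt^2}$.
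\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem_code}
Suppose that a random draw meets each of $N$ requirements with probability at least $\pi>0$. Then there is a list of $\lceil(1+\log N)/\pi\rceil$ draws in which each requirement is met by some draw.
\end{lemma}
\begin{proof}
For independent draws, the expected number of unmet requirements is at most $Ne^{-1-\log N}<1$.
\end{proof}

\begin{lemma}\label{lem_frame}
Let $U$, $\mathcal V$, $m$, and $\tau$ be as in section \ref{sec_lower}. For $0<\eps\le1$, a complex matrix $S$, and real unit vectors $\xi,\xi'$, the event
\[
|\xi^T(U^TSU-\tau(S)I)\xi'|>\tfrac14\bigl(\eps\|S\|_F/\sqrt m+\eps^2\|S\|\bigr)
\]
has probability $O(e^{-c\eps^2m})$.
\end{lemma}
\begin{proof}
We compress $S$ to $\mathcal V$ and treat its real and imaginary parts separately, with $\frac18$ in place of $\frac14$. Let $u=U\xi'$ and write $U\xi=(\xi^T\xi')u+\beta u'$. Here $|\beta|\le1$, and $u'$ is a uniform unit vector in $\mathcal V$ orthogonal to $u$. The expression to be bounded is
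\[
(\xi^T\xi')(u^TSu-\tau(S))+\beta u'^TSu .
\]
Write $u=g/|g|$ with $g$ standard Gaussian in $\mathcal V$. Put $t=\sigma\eps\sqrt m$ with a small absolute constant $\sigma$. We apply Lemma \ref{lem_tools}(b) to $I$, $S-\tau(S)I$, and $S^TS$, and Lemma \ref{lem_tools}(c) to $u'$. Outside an event of probability $O(e^{-ct^2})$ we have $|g|^2\ge m/2$ and
\begin{gather*}
|g^T(S-\tau(S)I)g|\le t\|S\|_F+2t^2\|S\|,\\
|Sg|\le\|S\|_F+t\|S\|,\qquad|u'^TSu|\le\sigma\eps|Su| .
\end{gather*}
For small $\sigma$, these inequalities give the required bound.
\end{proof}

\subsection{Separated Time Scales}

The statement on eigenvalues below goes back to \citet{FF58}. We also need the overshoot.

\begin{lemma}\label{lem_scales}
Let $Y,Z$ be invertible real $d\times d$ matrices, and let $Y_r,Z_r$ consist of their first $r$ columns. Let $A$ range over a compact set on which each $\Delta_r=\det(Y_r^TAZ_r)$ is nonzero with constant sign, where $\Delta_0=1$. Suppose that
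\[
\|I-Z_r(Y_r^TAZ_r)^{-1}Y_r^TA\|\le K\qquad\text{for }0\le r<d .
\]
Let $\sigma_r$ be the sign of $\Delta_r/\Delta_{r-1}$, and let $P_0=Z\diag(\sigma_r\delta^r)Y^T$. If $\delta>0$ is small enough, then for all these $A$ the eigenvalues of $P_0A$ are positive, and $\|e^{-tP_0A}\|\le K+1$ for all $t\ge0$.
\end{lemma}
\begin{proof}
By compactness, it suffices to consider sequences $\delta\to0$ along which $A$ converges. With $G=Y^TAZ$ we have $Z^{-1}P_0AZ=\diag(\sigma_r\delta^r)G$. The sum of the principal $r\times r$ minors of this matrix is $\delta^{r(r+1)/2}(|\Delta_r|+O(\delta))$. We evaluate the characteristic polynomial at $\delta^rx$ and divide by the lowest power of $\delta$. The limit is $\pm x^{d-r}(|\Delta_{r-1}|x-|\Delta_r|)$. So the eigenvalues are real and equal
\[
\alpha_r=\delta^r\bigl(|\Delta_r/\Delta_{r-1}|+o(1)\bigr),\qquad\alpha_1>\dots>\alpha_d>0 .
\]

A unit eigenvector $x$ for $\alpha_r$ satisfies $\sigma_i\delta^i(Gx)_i=\alpha_rx_i$. Hence $(Gx)_i\to0$ for $i<r$, and $x_i\to0$ for $i>r$. Since $\Delta_{r-1}\ne0$, these conditions determine the limit up to sign, and its $r$th entry is nonzero. The limit vectors thus form an invertible triangular matrix.

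Let $\Pi_r$ be the spectral projector of $P_0A$ for $\alpha_{r+1},\dots,\alpha_d$. By the previous paragraph, it converges to the projector whose kernel is the span of $Z_r$ and whose range is the kernel of $Y_r^TA$. This projector is the matrix in the assumption, so eventually $\|\Pi_r\|\le K+1$. Finally,
\[
e^{-tP_0A}=e^{-t\alpha_1}\Pi_0+\sum_{r=1}^{d-1}\bigl(e^{-t\alpha_{r+1}}-e^{-t\alpha_r}\bigr)\Pi_r ,
\]
where the coefficients are nonnegative and their sum is at most one.
\end{proof}

\end{document}
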